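# A Short Proof of the Adaptive Detection Thresholds for Sparse Signals in Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Haupt, Castro and Nowak showed that $k$ steps of adaptive resampling, followed by Higher Criticism, multiply the detection threshold for sparse Gaussian signals by $(k+1)/2^k$, and that exponentially weaker signals become detectable when $k$ grows with the dimension. Both results are proved here by one short argument. An entry whose noise is positive at every refinement step survives whether or not it carries signal, and these entries alone provide enough evidence for detection. The proof reduces to Chebyshev's inequality for binomial counts. It needs no estimate for an individual refinement step, and it does not use the non-adaptive detection theorem.**

## I. Introduction

Suppose that a vector in $\mathbb{R}^n$ is either zero or has about $n^{1-\beta}$ entries equal to $\mu=\sqrt{2r\log n}$, where $1/2<\beta<1$. If every entry is measured once in standard Gaussian noise, the two cases can be told apart when $r$ lies above a threshold $\rho^*(\beta)$, and not when it lies below [2], [3]. Haupt, Castro and Nowak [1] spread the same sensing energy over $k+1$ steps, discarding after each of the first $k$ steps the entries observed to be negative. They showed that Higher Criticism, applied to the last observations, succeeds when $r>(k+1)2^{-k}\rho^*(\beta)$.

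Their proof first shows, by Gaussian, Chernoff and Hoeffding tail bounds, that one step retains nearly all of the nonzero entries and about half of the others. It iterates this estimate by successive conditioning, computes the parameters of the reduced problem, and then applies the theorem of Donoho and Jin [3]. The case of growing $k$ requires different tolerances and is sketched separately. The later analysis of Distilled Sensing [4], which has a different energy allocation and final test, also proceeds step by step.

Malloy and Nowak [5], [6] gave a shorter analysis of a related procedure for support recovery. They observe that a zero entry survives $k$ steps with probability $2^{-k}$, and they control the loss of nonzero entries by a Gaussian tail bound and a union bound.

We use their observation about zero entries, but apply it to the nonzero entries as well. The entries whose *noise* is positive at all $k$ steps always survive, and they form a random subsample that is independent of the signal. Counting only the nonzero entries in this subsample costs a factor $2^{-k}=n^{-o(1)}$, which is harmless because the test statistic grows like a power of $n$. This removes the need to show that most of the signal is retained. It also leaves counts that are exactly binomial despite the feedback, so the power of the test can be computed directly. For that computation we borrow from [3] the choice of a single informative threshold and the use of Chebyshev's inequality there.

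Section II fixes the models, and Section III recalls the non-adaptive threshold and the Higher Criticism test. Section IV describes the procedure, Section V states the results, and Section VI comments on the argument. Complete proofs are in the Appendix.

## II. Signal and Observation Models

The models are those of [1]. Fix $\beta\in(1/2,1)$ and let $\mu=\mu(n)>0$. The signal has entries $x_i=\mu\,\mathbf{1}\{i\in S\}$, $i=1,\dots,n$, and the hypotheses are

$$
\begin{array}{ll}
H_0: & S=\emptyset,\\
H_1: & \text{each } i \text{ belongs to } S \text{ independently with probability } n^{-\beta}.
\end{array}
$$

The observations at step $j$ are

$$
Y_i^{(j)}=\phi_i^{(j)}x_i+Z_i^{(j)},\qquad i=1,\dots,n,
$$

where the $Z_i^{(j)}$ are iid $\mathcal N(0,1)$ and independent of $S$. The weights $\phi_i^{(j)}\ge0$ may depend on earlier observations, subject to the budget $\sum_j\|\phi^{(j)}\|_2^2\le n$.

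A test is *consistent* if the sum of its Type I and Type II error probabilities tends to zero as $n\to\infty$. The phrase "with high probability" means with probability tending to one.

## III. Detection Thresholds from Uniform Observations

Uniform sensing takes a single step with all weights equal to one. Its threshold is

$$
\rho^*(\beta)=\begin{cases}\beta-\tfrac12, & \tfrac12<\beta\le\tfrac34,\\[2pt] \left(1-\sqrt{1-\beta}\right)^2, & \tfrac34<\beta<1.\end{cases}
$$

The following result [2], [3] is quoted for comparison only.

**Theorem 3.1:** *Under uniform sensing with $\mu=\sqrt{2r\log n}$, $r\in(0,1)$, a consistent test exists if $r>\rho^*(\beta)$, and none exists if $r<\rho^*(\beta)$.*

The Higher Criticism test [3] is defined as follows. Fix $\tau\in(0,1)$, and let $\bar\Phi$ be the standard normal upper tail function. Given $m\ge1$ observations $y_i$ with p-values $p_i=\bar\Phi(y_i)$, set

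$$
M(t)=\#\{i:p_i\le t\},\qquad W(t)=\frac{M(t)-mt}{\sqrt{mt(1-t)}},\qquad \mathrm{HC}=\sup_{0<t\le\tau}W(t).
$$

The test rejects $H_0$ when $\mathrm{HC}>h_m$, and accepts when there are no observations. Let $\alpha_m$ be its rejection probability on $m$ iid $\mathcal N(0,1)$ observations. We call the real critical values $h_m$ *admissible* if

$$
\alpha_m\to0\qquad\text{and}\qquad h_m\le m^{o(1)}.
$$

The test in [3] has levels $\alpha_m\to0$ and $h_m=(1+o(1))\sqrt{2\log\log m}$, so its critical values are admissible. Lemma 7.1 shows, independently of [3], that $h_m=\log m$ is admissible too. Our results hold for every admissible choice. They also hold for the order-statistic form of the test, as noted at the end of the Appendix.

## IV. Adaptive Resampling

The procedure of [1] is the following.

**Algorithm 1.** Given an integer $k\ge0$, start from $I^{(1)}=\{1,\dots,n\}$. For $j=1,\dots,k+1$:

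1. Observe $Y^{(j)}$, with weight $\phi_i^{(j)}=\sqrt{n/((k+1)|I^{(j)}|)}$ for $i\in I^{(j)}$ and weight zero elsewhere.
2. If $j\le k$, set $I^{(j+1)}=\{i\in I^{(j)}:Y_i^{(j)}>0\}$.

Output the set $I=I^{(k+1)}$ and the $N=|I|$ observations $\{Y_i^{(k+1)}:i\in I\}$.

The weights depend on the numbers of survivors, so the survival events of different entries need not be independent. We avoid this dependence by introducing

$$
A=\{i:Z_i^{(j)}>0\text{ for all }j=1,\dots,k\}.
$$

We always have $Y_i^{(j)}\ge Z_i^{(j)}$, with equality when $i\notin S$. Hence, for every realization,

$$
A\subseteq I\subseteq A\cup S. \tag{1}
$$

Each index belongs to $A$ independently with probability $2^{-k}$, and $A$, $S$ and $Z^{(k+1)}$ are mutually independent.

## V. Main Results

The first two theorems are the main results of [1], with the same numbering. In each statement, "the test" is Higher Criticism with admissible critical values, applied to the output of Algorithm 1.

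**Theorem 5.1:** *Let $k$ be fixed and $\mu=\sqrt{2r\log n}$. The test is consistent whenever*

$$
r>\frac{k+1}{2^k}\,\rho^*(\beta).
$$

The second theorem allows the number of steps to grow. It is stated in [1] for $\rho^*(\beta)<r<1$, a restriction that turns out to be unnecessary.

**Theorem 5.2:** *Fix $\delta>0$ and $r>0$. Let $\mu=\sqrt{2r(\log_2\log n)^{1+\delta}}$, and let $k$ be $\log_2\log n$, rounded up or down. Then the test is consistent.*

Both follow by substitution from the statement that we actually prove.

**Theorem 5.3:** *Suppose that $k=k(n)=o(\log n)$ and*

$$
\liminf_{n\to\infty}\ \frac{2^k}{k+1}\cdot\frac{\mu^2}{2\log n}>\rho^*(\beta). \tag{2}
$$

*Then the test is consistent.*

## VI. Discussion and Conclusions

The argument applies even when refinement discards much of the signal. For example, any constant $\mu>0$ satisfies (2) with $k=\lceil2\log_2\log n\rceil$, although the first step then removes about half of the nonzero entries. Detection at constant and at vanishing amplitudes was already known for other procedures [4], [7].

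The proof uses only two properties of the set $I$: the inclusions (1), and its independence from the final noise. It therefore also covers the non-adaptive design that selects each entry with probability $2^{-k}$ and spreads energy $n/(k+1)$ evenly over the selection. These detection guarantees thus come from concentrating the energy, and Theorem 3.1 is a limit for uniform sensing rather than for all non-adaptive designs. Random subsampling was used for detection by Castro [7, Prop. 3.3] and, in a correlation model, by Castro, Lugosi and Savalle [8]. The point of (1) is that Algorithm 1 already contains such a subsample. For support recovery, which requires keeping most of the signal, retention estimates like those in [4]–[6] are still needed.

## VII. Appendix

We use two elementary facts. First, $\bar\Phi(u)\le e^{-u^2/2}$ for $u\ge0$. Second, the variance of a binomial variable is at most its mean, so Chebyshev's inequality gives

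$$
X_n/\mathbb{E}X_n\to1\ \text{ in probability, if } X_n \text{ is binomial and } \mathbb{E}X_n\to\infty. \tag{3}
$$

The following lemma serves only to exhibit admissible critical values without appeal to [3]. Its proof uses a standard martingale of empirical process theory [9].

**Lemma 7.1:** *The critical values $h_m=\log m$ are admissible.*

*Proof:* Let $m\ge2$ and let the $p_i$ be iid uniform. Each $\mathbf 1\{p_i>t\}/(1-t)$ is a martingale in $t\in[0,1)$. Hence so is $R(t)=(M(t)-mt)/(1-t)$, and $\mathbb{E}R(s)^2=ms/(1-s)$.

Let $0<s\le\tau$. If $W(t)>h_m$ for some $t\in[s/2,s]$, then $R(t)>h_m\sqrt{ms/2}$. By Doob's maximal inequality, this has probability at most $2/((1-\tau)h_m^2)$. The range $[\tau m^{-2},\tau]$ is covered by $\lceil2\log_2m\rceil$ such intervals. Below that range $W$ is negative unless some $p_i\le m^{-2}$, which has probability at most $1/m$. Thus

$$
\alpha_m\le\frac1m+\frac{2\lceil2\log_2m\rceil}{(1-\tau)(\log m)^2}\to0. \qquad ∎
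$$

### A. Proof of Theorem 5.3

Since $2^k=n^{o(1)}$, we have $n^{-\beta}=o(2^{-k})$. Under either hypothesis, $|A|$ and $|A\cup S|$ are therefore binomial with means $(1+o(1))n2^{-k}\to\infty$. By (1) and (3),

$$
2^kN/n\to1\quad\text{in probability}. \tag{4}
$$

Write $Z_i=Z_i^{(k+1)}$. These variables are independent of $I$, which is determined by $S$ and the noise of the first $k$ steps.

*Type I error.* Under $H_0$ and given $I$, the output consists of $N$ iid $\mathcal N(0,1)$ variables. The rejection probability is thus $\mathbb{E}\alpha_N$, which tends to zero because $N\to\infty$ in probability.

*Type II error.* Let $\rho=\rho^*(\beta)$ and $c=\min\{2\sqrt\rho,1\}$. Then $c>\sqrt\rho$ and

$$
1-\beta-(c-\sqrt\rho)^2=\frac{1-c^2}{2},
$$

since both sides equal $\frac32-2\beta$ when $\beta\le\frac34$, and both vanish when $\beta>\frac34$. Choose $a\in(\sqrt\rho,c)$ with $a^2$ smaller than the left side of (2). Then

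$$
\gamma:=1-\beta-(c-a)^2-\frac{1-c^2}{2}>0.
$$

Put $L=\sqrt{2\log n}$ and $t=\bar\Phi(cL)\le n^{-c^2}$. Take $n$ large enough that $t\le\tau$ and $aL\ge1$.

By (2) and (4), with high probability $N\ge1$ and the amplitude in the final step satisfies

$$
\mu\sqrt{\frac{n}{(k+1)N}}\ \ge\ aL. \tag{5}
$$

The count $M(t)$ is the number of output observations that are at least $cL$. Define

$$
B=\#\{i\in I:Z_i\ge cL\},\qquad G=\#\{i\in A\cap S:(c-a)L\le Z_i<cL\}.
$$

These count disjoint subsets of $I$. The indices in the first reach $cL$ by noise alone. When (5) holds, those in the second reach $cL$ once the signal is added, and so $M(t)\ge B+G$. Since $Nt(1-t)\le n^{1-c^2}$, with high probability

$$
\mathrm{HC}\ \ge\ W(t)\ \ge\ \frac{B-Nt}{\sqrt{Nt(1-t)}}+\frac{G}{n^{(1-c^2)/2}}. \tag{6}
$$

We bound the two terms separately, without conditioning on (5). Given any nonempty $I$, the count $B$ is Binomial$(N,t)$. The first term thus has conditional mean zero and variance one, and is bounded in probability.

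Because $A$, $S$ and the $Z_i$ are independent, $G$ is Binomial$(n,\,2^{-k}n^{-\beta}q)$, where

$$
q=\Pr\big((c-a)L\le Z_1<cL\big)\ \ge\ \frac{1}{\sqrt{2\pi}}\,e^{-((c-a)L+1)^2/2}=n^{-(c-a)^2-o(1)}.
$$

The inequality comes from integrating the normal density over the first unit of the interval. Consequently

$$
\mathbb{E}G\ \ge\ n^{1-\beta-(c-a)^2-o(1)}=n^{\gamma+(1-c^2)/2-o(1)},
$$

which tends to infinity because $c\le1$. By (3), $G\ge\frac12\mathbb{E}G$ with high probability, and then the second term in (6) is at least $n^{\gamma-o(1)}$.

Hence $\mathrm{HC}\ge W(t)>n^{\gamma/2}$ with high probability. Admissibility gives $\max_{1\le m\le n}h_m\le n^{\gamma/2}$ for large $n$, so the test rejects with high probability. ∎

### B. Proofs of Theorems 5.1 and 5.2

In both cases $k=o(\log n)$, so it suffices to check (2). For Theorem 5.1, its left side is $2^kr/(k+1)>\rho^*(\beta)$.

For Theorem 5.2, put $\ell=\log_2\log n$. Then $2^k\ge\frac12\log n$ and $k+1\le\ell+2$, so

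$$
\frac{2^k}{k+1}\cdot\frac{\mu^2}{2\log n}\ \ge\ \frac{r\,\ell^{1+\delta}}{2(\ell+2)}\to\infty. \qquad ∎
$$

*Remark (order-statistic form).* Higher Criticism is also written in [3] in terms of the sorted p-values, as

$$
\mathrm{HC}'=\max_{1\le i\le\tau m}\frac{i-mp_{(i)}}{\sqrt{mp_{(i)}(1-p_{(i)})}}.
$$

A positive term has $p_{(i)}<\tau$ and is at most $W(p_{(i)})$, so Lemma 7.1 holds for $\mathrm{HC}'$. The Type I argument is unchanged.

For the Type II error, take $i=M(t)$ in part A. We have $i\ge1$ when $W(t)>0$. Also $i\le B+|S|$, and this bound has mean at most $n^{1-c^2}+n^{1-\beta}=o(n2^{-k})$. By Markov's inequality and (4), $1\le i\le\tau N$ with high probability. Finally, $p_{(i)}\le t$, and the function

$$
v\mapsto\frac{i-Nv}{\sqrt{v(1-v)}}=i\sqrt{\frac{1-v}{v}}-(N-i)\sqrt{\frac{v}{1-v}}
$$

is decreasing on $(0,1)$. Thus $\mathrm{HC}'\ge W(t)$ with high probability, and all three theorems hold for $\mathrm{HC}'$.
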